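# SHARP VARIANCE CERTIFICATES FOR POSTERIOR MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How far can a log-concave target $P\propto e^{-U}$ lie from a Gaussian $Q=N(\mu,\Sigma)$ when their log density ratio has variance $v$ under $Q$? We prove that every Gaussian confines the target mean to a half-space: $(\mathbb E_Q\nabla U)^\top(\mathbb E_PY-\mu)\le 2v$. The same linear statistic obeys the exponential-moment bound of a Gamma variable with shape $2v$. The constant is optimal, and no curvature margin, stationarity or smallness is assumed. We then determine the exact worst-case errors of Gaussian variational inference as functions of $v$. With $\Lambda=1+|\log v|$, the whitened mean error has order $v\sqrt\Lambda$, the covariance error $(v+v^2)\Lambda$, and the forward divergence $\mathrm{KL}(P\|Q)$ order $v+v^2\Lambda$. The bounds are dimension-free and are attained, logarithms included, for every $v>0$. They cannot be recovered from the reverse KL, which at an exact fit can be logarithmic in all three errors.

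## 1 INTRODUCTION

A Gaussian approximation $Q$ to a posterior $P$ is usually fitted in order to report a mean and a covariance. One diagnostic that needs no normalizer is the variance $v$ of the log density ratio under $Q$. Anonymous (2027) proved that it bounds the reverse divergence. In particular, $\mathrm{KL}(Q\|P)\le 3v/2$ when $P$ is log-concave and $Q$ is its exact variational inference (VI) fit.

That guarantee says little about moments. If the target is everywhere at least $\kappa$ times as curved as $Q$, a transport inequality gives a whitened mean error of at most $\sqrt{3v/\kappa}$. Without such a margin, the mean error can be exponential in the reverse KL (Section 4). Does the variance itself *locate* the posterior?

It does, because the variance acts as a *dimension*. A log-concave density $e^{-U}$ on $\mathbb R^d$ with mean $m$ satisfies the classical inequality $\nabla U(x)^\top(m-x)\le d$. We show that averaging the gradient over $Q=N(\mu,\Sigma)$ replaces $d$ by $2v$:

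$$(\mathbb E_Q\nabla U)^\top(m-\mu)\le 2\,\mathrm{Var}_Q\Big(\log\frac{dP}{dQ}\Big).$$

**Contributions.**

- **A sharp half-space certificate** (Theorem 3.1). The inequality holds for arbitrary Gaussians, has a Gamma tail version, and has the best possible constant.
- **Exact error rates for Gaussian VI** (Theorem 3.4). We find the worst-case order of the mean error, covariance error and forward KL at every variance. For small $v$, the mean error is nearly the square of the transport bound. For large $v$, all three errors remain polynomial. Neither regime involves $d$ or $\kappa$.
- **Separating examples** (Section 4). Every logarithm is necessary, and for both small and large errors the variance is more informative than the reverse KL that it certifies.

## 2 SETUP: THE LOG RATIO AND THE REVERSE-KL BOUNDS

Throughout, $P\propto e^{-U}$ is a probability measure on $\mathbb R^d$. The potential $U$ is convex and $C^2$, with first and second derivatives of at most polynomial growth. We write $Y\sim P$ and $m=\mathbb EY$. The letters $c,C$ denote positive universal constants, and $\varphi,\Phi,\overline\Phi$ are the standard normal density, distribution function and tail.

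**Whitening and Hermite degree.** Unless $\mu$ and $\Sigma$ are displayed, coordinates are chosen so that $Q=\gamma=N(0,I)$. Let $g(z)=\|z\|^2/2-U(z)$, with Hermite components $g_k$ and variances $V_k=\mathrm{Var}_\gamma(g_k)$. Put

$$v=\mathrm{Var}_\gamma(g),\qquad b=\mathbb E_\gamma\nabla U,\qquad H=\mathbb E_\gamma\nabla^2U,\qquad \ell=\log\frac{dP}{d\gamma},\qquad J=\mathrm{KL}(\gamma\|P).$$

Then $\ell-g$ is constant, $J=-\mathbb E_\gamma\ell$, $V_1=\|b\|^2$ and $V_2=\|H-I\|_F^2/2$. We call $Q$ an *exact fit* if $b=0$ and $H=I$. These are the stationarity equations of full-covariance Gaussian VI.

**Two known certificates.** We use Corollaries 3.3 and 3.4 of Anonymous (2027). The first implies that every $f\in C^2\cap W^{1,2}(\gamma)$ with $\nabla^2f\preceq(1-\kappa)I$, $0<\kappa\le1$, satisfies

$$\log\mathbb E_\gamma e^f\le\mathbb E_\gamma f+\frac{\mathrm{Var}_\gamma(f_1+f_2)}{2\kappa}+\frac32\mathrm{Var}_\gamma(f).\tag{1}$$

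The second states that

$$J\le 3v/2\quad\text{at an exact fit.}\tag{2}$$

## 3 MOMENT CERTIFICATES WITHOUT A CURVATURE MARGIN

### 3.1 THE HALF-SPACE CERTIFICATE

**Theorem 3.1 (Half-space certificate).** *Let $Q=N(\mu,\Sigma)$ be any nondegenerate Gaussian. Set $b=\mathbb E_Q\nabla U$ and $\Delta=\sum_{k\ge2}\frac{k}{k-1}V_k\le2v$. Then*

$$b^\top(m-\mu)\le\Delta,\qquad \mathbb E\,e^{t\,b^\top(Y-\mu)}\le(1-t)^{-\Delta}\quad(0\le t<1).\tag{3}$$

*In neither inequality can $\Delta$ be replaced by $\theta v$ with $\theta<2$, in any dimension.*

**Where the variance enters.** Let $Y=T(X)$, where $X\sim\gamma$ and $T$ is the Brenier map, and put $G=DT(X)\succ0$. With $Z\sim\gamma$, define the averaged Hessian

$$M(x)=\int_0^1\mathbb E\,\nabla^2U\big(rx+\sqrt{1-r^2}Z\big)\,dr.\tag{4}$$

Convexity gives $M\succeq0$. Integration by parts turns the monotonicity of $\nabla U$ into

$$\begin{aligned}0&\le\mathbb E(\nabla U(Y)-\nabla U(X))^\top(Y-X)\\&=-b^\top m+\mathbb E\operatorname{tr}(I+M-G^{-1}-MG)\\&=-b^\top m+\mathbb E\|I-M^{1/2}\|_F^2-\mathbb E\|M^{1/2}G^{1/2}-G^{-1/2}\|_F^2.\end{aligned}\tag{5}$$

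The unknown map occurs only in the last square, which can be dropped. The remaining square is at most $\mathbb E\|I-M\|_F^2=\Delta$. Appendix A justifies each step.

**The classical limit.** As $\Sigma=\varepsilon I\to0$, the whitened log ratio tends to $\|z\|^2/2$ plus a constant. Hence $\Delta\to d$ and $b\to\nabla U(\mu)$, which recovers the dimensional inequality of Section 1.

### 3.2 FROM ONE DIRECTION TO ALL DIRECTIONS

At an exact fit $b=0$, so (3) is vacuous. We apply it instead to nearby Gaussians, one for each direction. For $w\ge1$ put

$$\delta(w)=\frac1{128\sqrt{10+\log w}}.$$

**Theorem 3.2 (Tails in every direction).** *Let $w\ge\max\{1,v\}$. If $H\succeq I/2$ and $\|b\|\le2\delta(w)$, then*

$$\log\mathbb E\,e^{\lambda^\top Y}\le2w\qquad\text{whenever }\|\lambda\|\le\delta(w).$$

*In particular, $\|m\|\le256\,w\sqrt{10+\log w}$.*

The curvature hypothesis concerns only an average under $Q$, and stationarity need not be exact. For small variance there is a finer estimate.

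**Proposition 3.3 (Second-order accuracy of the mean).** *If $v\le u$ and $J\le3u/2$, where $0<u\le1/100$, then $\|m+b\|\le5u\sqrt{\log(1/u)}$.*

### 3.3 EXACT GAUSSIAN VI

**Theorem 3.4 (Worst-case errors at a given variance).** *Let $Q$ be an exact fit with $v>0$, and write $\Lambda(v)=1+|\log v|$. In whitened coordinates,*

$$\begin{aligned}\|m\|&\le C\,v\sqrt{\Lambda(v)},\\ \|\mathrm{Cov}(Y)-I\|_F&\le C\,(v+v^2)\Lambda(v),\\ \mathrm{KL}(P\|Q)&\le C\,\big(v+v^2\Lambda(v)\big).\end{aligned}\tag{6}$$

*Conversely, for every $v>0$ there is an exactly fitted target, in some dimension and with variance at most $v$, for which all three inequalities are reversed with $c$ in place of $C$. The covariance lower bound holds even in operator norm.*

The forward KL is the hardest of the three, since linear statistics do not control it. We condition on a small part of the Gaussian noise and apply Theorem 3.2 to the conditional targets. This bounds $\ell$ on most of the mass of $P$, and a localization argument handles the remainder (Appendix C).

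**Corollary 3.5 (Transport and spectral gap).** *At an exact fit, $W_2^2(P,\gamma)\le C(v+v^2\Lambda(v))$. The Poincaré constant of the whitened target is at most $C(1+v^2\Lambda(v))$. Both orders are attained as $v\to\infty$.*

## 4 WHAT THE VARIANCE SEES AND THE KL MISSES: SEPARATING EXAMPLES

All examples in this section are exact fits. Appendix D gives the calculations.

**Variance versus reverse KL: distant walls.** A target that is nearly uniform on $[-R,3R]$ is fitted by $N(0,1)$ if its two walls have suitable slopes. Here $J=\log R+O(1)$, while the mean error has order $R$ and the other two errors have order $R^2$. At the opposite extreme, a nearly Gaussian target with one distant wall has $J\to0$ and $|m|\ge cJ^{3/4}$. Thus the mean bound in (6) fails at both ends if $v$ is replaced by $J$.

**The logarithm for small variance: a bump in the tail.** A perturbation located $R$ standard deviations from the origin can move mass of order $v\approx e^{-R^2/2}$. It then changes the mean by order $Rv$ and the variance by order $R^2v$. This happens even when $1/2\le U''\le3/2$.

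**The logarithm for large variance: a wall that moves.** Let a coordinate $s$ meet a wall of slope about $2/R$ at $s=R\sigma y$. Here $y$ is a statistic of many other coordinates, with no Hermite components of degree one or two. Tilting by $\sigma y$ costs variance of order $\sigma^2$ and is invisible to the stationarity equations. It moves $y$ to about $\sigma$, so the wall moves to $R\sigma^2$. A steep second wall at $-R$ balances the fit, and is affordable when $R=\sqrt{\log\sigma}$. The coordinate $s$ then spreads over an interval of length $\asymp v\sqrt{\log v}$.

## 5 RELATED WORK

**Checking approximate posteriors.** Dehaene (2019) proposed half the log-ratio variance as an approximation to the reverse KL. Chen (2026) obtained an upper bound for concave log ratios, and Anonymous (2027) proved the nonconcave bounds (1)–(2). These results concern the normalizer. Huggins et al. (2020) stress that small KL need not give accurate moments, and use stronger divergences to bound them. Kasprzak et al. (2025) bound Laplace moment errors using higher derivatives.

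The closest moment bounds for VI are those of Katsevich & Rigollet (2024). They assume control of third and fourth derivatives and small $\epsilon=d/\sqrt n$, but not convexity. They obtain mean error $O(\epsilon^3)$ and operator-norm covariance error $O(\epsilon^2)$. Their mean rate uses an additional cancellation, which our bump example rules out under curvature bounds alone. The orthogonality behind Proposition 3.3 is theirs, and Plummer (2026) develops it for general variational families. Theorem 3.4 needs no bounds on higher derivatives and also covers targets far from Gaussian.

**Functional inequalities.** The dimensional inequality of Section 1 follows from $U(m)\le\min U+d$ (Fradelizi, 1997). The matrix (4) comes from the Gaussian covariance representation (Bobkov et al., 2001). It plays the role of the Stein kernels used to bound transport distances by Ledoux et al. (2015) and Fathi & Mikulincer (2022). Testing monotonicity along a Brenier map, with the resulting term $\operatorname{tr}G^{-1}$, appears in Bolley et al. (2012). Our conditioning is a single step of stochastic localization (Eldan, 2013). The passage from a quantile to a tail bound follows the approach of Nazarov et al. (2003).

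## 6 LIMITATIONS AND CONCLUSION

**Limitations.** The results concern log-concave targets and the population variance. Only Theorem 3.1 has an optimal constant. The constants in Theorem 3.2 are conservative, and those for the covariance and forward KL are not tracked. The large-variance examples need large dimension, so better bounds may hold for fixed $d$.

**Conclusion.** The log-ratio variance replaces dimension in a basic inequality for log-concave measures. At an exact Gaussian fit, it alone determines the worst-case order of the errors in mean, covariance and forward KL.

## REFERENCES

Anonymous. Sharp variance certificates for log-partition gaps. Manuscript under review at ICLR, 2027.

S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.*, 24, 1996.

S. Bobkov, F. Götze, and C. Houdré. On Gaussian and Bernoulli covariance representations. *Bernoulli*, 7, 2001.

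F. Bolley, I. Gentil, and A. Guillin. Convergence to equilibrium in Wasserstein distance for Fokker–Planck equations. *J. Funct. Anal.*, 263, 2012.

W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. *Ann. Inst. H. Poincaré Probab. Statist.*, 62, 2026.

D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 39, 2019. Numbering as in arXiv:1902.07621.

G. Dehaene. A deterministic and computable Bernstein–von Mises theorem. arXiv:1904.02505, 2019.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

M. Fathi and D. Mikulincer. Stability estimates for invariant measures of diffusion processes, with applications to stability of moment measures and Stein kernels. *Ann. Sc. Norm. Super. Pisa*, 23, 2022.

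M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 69, 1997.

J. Huggins, M. Kasprzak, T. Campbell, and T. Broderick. Validated variational inference via practical posterior error bounds. *AISTATS*, 2020.

M. Kasprzak, R. Giordano, and T. Broderick. How good is your Laplace approximation of the Bayesian posterior? *J. Mach. Learn. Res.*, 26, 2025.

A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.*, 52, 2024.

M. Ledoux, I. Nourdin, and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, 25, 2015.

L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4, 1993.

E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, 177, 2009.

F. Nazarov, M. Sodin, and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Math. J.*, 14, 2003.

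S. Plummer. Functional bias and tangent-space geometry in variational inference. arXiv:2603.08925, 2026.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

## A THE HALF-SPACE CERTIFICATE

*Proof of (3).* Both inequalities are affine invariant, so take $Q=\gamma$. The matrix $M$ is continuous, positive semidefinite and of polynomial growth. The averaging in (4) multiplies Hermite degree $j$ by $1/(j+1)$. Since $\nabla^2g_k$ has degree $k-2$ and squared norm $k(k-1)V_k$,

$$I-M=\sum_{k\ge2}\frac{\nabla^2g_k}{k-1},\qquad\mathbb E_\gamma\|I-M\|_F^2=\Delta.$$

For compactly supported $C^1$ vector fields $\xi$, the Gaussian covariance representation and ordinary integration by parts give

$$\mathbb E_\gamma[(\nabla U-b)^\top\xi]=\mathbb E_\gamma\operatorname{tr}(M\,D\xi),\qquad\mathbb E_P[\nabla U^\top\xi]=\mathbb E_P\operatorname{div}\xi.$$

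The Brenier map between positive, locally Hölder densities on $\mathbb R^d$ is a $C^1$ diffeomorphism (Cordero-Erausquin & Figalli, 2019, Corollary 5). So $G$ is symmetric and positive definite.

Take smooth cutoffs $\zeta_n\uparrow1$ with $\|\nabla\zeta_n\|_\infty\to0$. Use $\xi=\zeta_nT$ in the first identity, $\xi=\zeta_nT^{-1}$ in the second, and $\xi=\zeta_n\,\mathrm{id}$ in both. Both measures have all moments, so the left sides converge and the terms containing $\nabla\zeta_n$ vanish. The other terms converge monotonically, because $\operatorname{tr}(MG)$, $\operatorname{tr}G^{-1}$ and $\operatorname{tr}M$ are nonnegative. We obtain

$$\begin{aligned}\mathbb E\,\nabla U(X)^\top Y&=b^\top m+\mathbb E\operatorname{tr}(MG),&\quad\mathbb E\,\nabla U(X)^\top X&=\mathbb E\operatorname{tr}M,\\ \mathbb E\,\nabla U(Y)^\top X&=\mathbb E\operatorname{tr}G^{-1},&\mathbb E\,\nabla U(Y)^\top Y&=d.\end{aligned}$$

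This proves (5). Since $|1-\sqrt a|\le|1-a|$ for $a\ge0$, we conclude that $b^\top m\le\Delta$.

Now let $L(t)=\log\mathbb Ee^{tb^\top Y}$. Integrable log-concave functions decay exponentially, so $\{L<\infty\}$ is an open interval containing $0$. For $t$ in this interval, the potential $U(z)-tb^\top z$ has mean gradient $(1-t)b$ and the same $\Delta$. The inequality just proved gives $(1-t)L'(t)\le\Delta$. Hence $L(t)\le-\Delta\log(1-t)$ wherever $L$ is finite in $[0,1)$. Fatou's lemma excludes a right endpoint below $1$. Sharpness is proved in Appendix D.1. □

## B DIRECTIONAL AND SECOND-ORDER BOUNDS

### B.1 PROOF OF THEOREM 3.2

Put $R=2\sqrt{10+\log w}$, so that $R^2\ge40$ and $\delta=\delta(w)=1/(64R)$. Fix a unit vector $e$, and let $s=e^\top z$ and $\bar U(s)=\mathbb E_\gamma[U\mid s]$. The positive measure $\pi(ds)=\bar U''(s)\varphi(s)\,ds$ has mass $e^\top He\ge1/2$.

**Little curvature lies beyond $R$.** Expand $s^2/2-\bar U=\sum c_k\mathrm{He}_k$ in monic Hermite polynomials. Then $\sum_{k\ge1}k!c_k^2\le v$. Cauchy–Schwarz and $(j+1)(j+2)\le2\cdot3^j$ give

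$$\int e^{\lambda s}d\pi=e^{\lambda^2/2}\Big(1-\sum_{k\ge2}k(k-1)c_k\lambda^{k-2}\Big)\le e^{\lambda^2/2}\big(1+\sqrt{2v}\,e^{3\lambda^2/2}\big)\le\tfrac52\sqrt w\,e^{2\lambda^2}.$$

Taking $\lambda=\pm R/4$ yields $p:=\pi(|s|>R)\le5e^{-5}<1/22$.

**A nearby Gaussian.** Let $\eta(s)=(2R-s)/(4R^2)$. Form $Q_e$ from $\gamma$ by giving $s$ the distribution function $\Phi(s-\eta(s))$ and leaving the orthogonal coordinates unchanged. This marginal is $N(a,\sigma^2)$, with $\sigma^{-1}=1+1/(4R^2)$ and $0<a\le1/(2R)$. Since $s\eta(s)\le1/4$,

$$dQ_e/d\gamma=\sigma^{-1}e^{s\eta-\eta^2/2}\le1.3.$$

The log ratio for $Q_e$ is $g$ plus a quadratic polynomial. After whitening, the degree-two part of that polynomial has norm $(1-\sigma^2)/\sqrt2\le0.01$. Also $\mathrm{Var}_{Q_e}(g)\le1.3v$. Therefore

$$\Delta(Q_e)\le2(\sqrt{1.3v}+0.01)^2\le2.7w.$$

**Its mean gradient points outward.** With $b_e=\mathbb E_{Q_e}\nabla U$, integration by parts gives

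$$e^\top(b_e-b)=\int h\,d\pi,\qquad h(s)=\frac{\Phi(s)-\Phi(s-\eta(s))}{\varphi(s)}=\int_0^{\eta(s)}e^{su-u^2/2}\,du.$$

For $|s|\le R$, integrating only up to $1/(4R)$ shows $h\ge3/(16R)$. For $s\le2R$ we have $h\ge0$. For $s>2R$ we have $h\ge-\overline\Phi(s)/\varphi(s)\ge-1/(2R)$. Thus

$$\int h\,d\pi\ge\frac{3/2-11p}{16R}\ge4\delta,\qquad\text{so}\quad e^\top b_e\ge2\delta.$$

Apply Theorem 3.1 to $Q_e$ with $t=\delta/(e^\top b_e)\le1/2$. The vector $\lambda_e=tb_e$ satisfies

$$e^\top\lambda_e=\delta,\qquad\log\mathbb Ee^{\lambda_e^\top Y}\le a\delta+2.7w\log2\le2w.$$

The closed convex set $\{\lambda:\log\mathbb Ee^{\lambda^\top Y}\le2w\}$ therefore has support function at least $\delta$ in every direction. It contains the ball of radius $\delta$. Jensen's inequality gives $\delta\|m\|\le2w$. □

### B.2 PROOF OF PROPOSITION 3.3

Let $r=e^\ell-1-\ell\ge0$. Then $\mathbb E_\gamma r=J$, and $r\le e^\ell+|\ell+J|$ when $J\le1$. For a polynomial $f$ with $\mathbb E_\gamma f=0$, the bound $f\le R+(f-R)_+$ therefore gives

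$$\mathbb E_Pf-\mathbb E_\gamma[f\ell]=\mathbb E_\gamma[fr]\le RJ+\mathbb E_P(f-R)_++\sqrt v\,\|(f-R)_+\|_{L^2(\gamma)}.\tag{7}$$

Take $f=e^\top z$ with $\|e\|=1$, so the left side is $e^\top(m+b)$. Choose $R^2=2\log(1/u)\ge9.2$. Then $\overline\Phi(R)\le u/7$, and $\mathbb E_\gamma(f-R)_+^2\le2\overline\Phi(R)/R^2\le u/R^2$.

Let $S(x)=P(f>x)$. The Hellinger inequality $\mathbb E_\gamma(e^{\ell/2}-1)^2\le J$ implies $|S^{1/2}-\overline\Phi^{1/2}|\le\sqrt J$. Hence $S(R)\le3u$ and $S(0)\ge1/3$. By Prékopa's theorem $S$ is log-concave. Since $9u\le\sqrt u$,

$$S(R+x)\le3u(9u)^{x/R}\le3ue^{-Rx/4},\qquad x\ge0.$$

The right side of (7) is thus at most $3uR/2+13u/R\le3uR\le5u\sqrt{\log(1/u)}$. □

## C THE FORWARD DIVERGENCE

### C.1 FROM A QUANTILE TO AN EXPECTATION

We use the localization lemma of Lovász & Simonovits (1993). If two integrable lower semicontinuous functions on $\mathbb R^d$ have positive integrals, then both have positive integrals on some segment against a weight $l^{d-1}$, with $l$ nonnegative and affine.

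**Lemma C.1.** *There is a universal $C_1\ge1$ with the following property. If $\tau\ge1$ and $P(|\ell|\ge\tau)<\varepsilon\le1/100$, then $\mathbb E_P(\ell-C_1\tau)_+\le100C_1\tau\varepsilon$.*

*Proof.* Apply localization to $e^{-U}$ times each of

$$\varepsilon-\mathbf 1_{\{|\ell|\ge\tau\}},\qquad(\ell-C_1\tau)_+-100C_1\tau\varepsilon.$$

It suffices to prove the implication for a probability measure $\nu\propto l^{d-1}e^{-U}$ on a segment. The case of a single point is immediate. Otherwise write $\nu=e^{-W(x)}dx$ in arclength. The functions $W$, $x^2/2-\ell$ and $W+\ell-x^2/2$ are convex. Every interval of mass at least $\varepsilon$ meets $F=\{|\ell|<\tau\}$.

*The width of $\nu$.* Let $q$ be its quantile function and put $\sigma=q'(1/2)$. The function $1/q'=e^{-W\circ q}$ is concave (Bobkov, 1996). On $[0.1,0.9]$ it follows that $\sigma/2\le q'\le5\sigma$ and that $W\circ q$ oscillates by at most $\log10$.

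Choose three points of $F$ with quantile levels in $[0.1,0.2]$, $[0.4,0.5]$ and $[0.7,0.8]$. They are at least $\sigma/10$ apart. The second divided difference of $W+\ell$ at these points is at least $1/2$ and at most $C\tau/\sigma^2$. Hence $\sigma^2\le C\tau$.

*The tails.* The function $x(y)=q(1-e^{-y})$ is concave, since the survival function of $\nu$ is log-concave. In particular $x'(y)\le5\sigma$ for $y\ge\log2-0.3$. Fix $y\ge\log2$ and put

$$y_*=\min\{y,\log(1/(10\varepsilon))\},\qquad n=1+y-y_*.$$

Each of $[y_*-0.1,y_*]$ and $[y_*-0.3,y_*-0.2]$ corresponds to mass at least $\varepsilon$. Choose $y_1$ in the first and $y_2$ in the second so that $x_i=x(y_i)\in F$. For $x=x(y)$, concavity gives $x-x_2\le5\sigma n$ and $(x-x_1)/(x_1-x_2)\le10n$. Since $\ell-x^2/2$ is concave,

$$\ell(x)\le\ell(x_1)+\frac{x-x_1}{x_1-x_2}\big(\ell(x_1)-\ell(x_2)\big)+\frac{(x-x_1)(x-x_2)}2\le C_1\tau n^2$$

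for a universal $C_1$. So $(\ell-C_1\tau)_+$ vanishes when $y=y_*$. Its integral to the right of the median is at most

$$10\varepsilon\,C_1\tau\int_0^\infty(1+u)^2e^{-u}du=50C_1\tau\varepsilon.$$

Reflection gives the same bound on the left. □

### C.2 A QUANTILE OF THE LOG RATIO

The Cheeger constant $D(\rho)$ is the largest $D$ such that $D\int|\psi-\operatorname{med}\psi|\,d\rho\le\int\|\nabla\psi\|\,d\rho$ for all Lipschitz $\psi$. We use Milman (2009, Theorem 5.5): log-concave probability measures at total variation distance at most $1-\eta$ satisfy

$$D(\rho)\ge\frac{c\,\eta^2}{\log(1+1/\eta)}\,D(\rho')\ge c\,\eta^3D(\rho').\tag{8}$$

**Lemma C.2.** *At an exact fit, with $w=\max\{1,v\}$, we have $P\big(|\ell|\ge Cw^2(1+\log w)\big)<1/100$.*

*Proof.* Let $\delta=\delta(10w)$ and $t=\delta^2/(Kw)$, where the universal constant $K\ge1$ is chosen below. The constants $C_2,C_3$ will not depend on $K$.

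Write $Z=X+\sqrt{1-t}\,Z'$, with independent $X\sim\gamma_t=N(0,tI)$ and $Z'\sim\gamma$. Tilt their joint law by $e^{\ell(Z)}$. Then $Z$ has law $P$, and $X$ given $Z$ still has law $N(tZ,t(1-t)I)$. The tilted law $\rho$ of $X$ is therefore log-concave. It satisfies

$$\frac{d\rho}{d\gamma_t}=e^f,\qquad f(x)=\log\mathbb E_\gamma e^{\ell_x},\qquad\ell_x(z)=\ell(x+\sqrt{1-t}\,z).$$

*Step 1: most conditional targets are nearly stationary.* Let $v_x,b_x,H_x$ be the quantities of Section 2 for the convex potential $\|z\|^2/2-\ell_x(z)$. Conditioning on $X$ multiplies the squared norm of Hermite degree $j$ by $t^j$. Under $X\sim\gamma_t$ we thus have $\mathbb Ev_X\le v$ and

$$\mathbb E\|b_X\|^2\le\sum_{k\ge3}kt^{k-1}V_k\le3t^2v,\qquad\mathbb E\|H_X-I\|_F^2\le\sum_{k\ge3}k(k-1)t^{k-2}V_k\le6tv.$$

Also $\mathbb E_\gamma\ell_X$ has mean $-J$ and variance at most $v$. By (2) and Markov's inequality, the closed set

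$$\mathcal G=\{x:\ v_x\le10w,\ \ \|b_x\|^2\le30t^2w,\ \ \|H_x-I\|_F^2\le60tw,\ \ |\mathbb E_\gamma\ell_x|\le5w\}$$

has $\gamma_t(\mathcal G)\ge1/2$. On $\mathcal G$, the hypotheses of Theorem 3.2 hold with $10w$ in place of $w$.

*Step 2: exponential moments near $\mathcal G$.* For $x\in\mathcal G$ and $1\le\theta\le1+t/2$, apply (1) with $\kappa=t/2$ to obtain

$$\log\mathbb E_\gamma e^{\theta\ell_x(z)+\lambda^\top z}\le C_2w+2\|\lambda\|^2/t.\tag{9}$$

For $\|h\|\le\delta/2$, put $\lambda=h/\sqrt{1-t}$, so that $\|\lambda\|\le\delta$. A Gaussian shift gives

$$\mathbb E_\gamma e^{\theta\ell_{x+h}}=e^{-\|\lambda\|^2/2}\,\mathbb E_\gamma e^{\theta\ell_x(z)+\lambda^\top z}.\tag{10}$$

At $\theta=1$, Theorem 3.2 and (10) give $f(x+h)\le f(x)+20w$. Taking $\lambda=0$ in (9) gives $f(x)\le C_2w$. Write $\mathcal G_r$ for the closed $r$-neighborhood of $\mathcal G$. Using Jensen's inequality for the lower bound, we have

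$$f\le C_3w\ \text{ on }\mathcal G_{\delta/2},\qquad f\ge-5w\ \text{ on }\mathcal G.$$

*Step 3: $\rho$ stays near $\mathcal G$.* Gaussian concentration gives $\gamma_t(\mathcal G_{\delta/4}^c)\le e^{-\delta^2/(32t)}=e^{-Kw/32}$. Hence

$$\rho(\mathcal G_{\delta/2}\setminus\mathcal G_{\delta/4})\le e^{(C_3-K/32)w}.$$

Both $\rho(\mathcal G)$ and the overlap of $\rho$ with $\gamma_t$ are at least $\eta=e^{-5w}/2$. By (8), $D(\rho)\ge c\eta^3/\sqrt t$. Test this on the $(4/\delta)$-Lipschitz function of the distance to $\mathcal G$ that is $0$ on $\mathcal G_{\delta/4}$ and $1$ outside $\mathcal G_{\delta/2}$. Since $\sqrt t\le\delta$,

$$\min\{\rho(\mathcal G_{\delta/4}),\rho(\mathcal G_{\delta/2}^c)\}\le Ce^{(15+C_3-K/32)w}.$$

Fix $K$ so that the right side is below $\min\{\eta,1/400\}$ for all $w\ge1$. The first entry of the minimum is at least $\eta$. Therefore $\rho(\mathcal G_{\delta/2}^c)\le1/400$.

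*Step 4: conclusion.* At $\theta=1+t/2$, (9) and (10) bound the tilted expectation of $e^{t\ell(Z)/2}\mathbf 1_{\{X\in\mathcal G_{\delta/2}\}}$ by $e^{(C_2+2K)w}$. Also $P(\ell\le-\tau)\le e^{-\tau}$. Thus

$$P(|\ell|\ge\tau)\le\tfrac1{400}+e^{(C_2+2K)w-t\tau/2}+e^{-\tau}.$$

Take $\tau$ to be a large multiple of $w/t\asymp w^2(1+\log w)$. □

### C.3 THE UPPER BOUNDS IN THEOREM 3.4 AND COROLLARY 3.5

**Mean.** For $v\le1/600$, use (2) and Proposition 3.3 with $u=v$. Otherwise use Theorem 3.2.

**Forward KL.** For $v>1/600$, Lemmas C.1 and C.2 give $\mathbb E_P\ell\le Cv^2\Lambda(v)$.

For $v\le1/600$, put $\phi(x)=1-(1+x)e^{-x}\ge0$. Then $\mathbb E_P\phi(\ell)=J$, and $\phi\ge1-2/e>1/4$ for $|x|\ge1$. So Lemma C.1 applies with $\tau=1$ and $\varepsilon=4J\le1/100$. Comparison near $0$ and at $\pm\infty$ shows that $x-1+e^{-x}\le C\phi(x)+(x-C_1)_+$. Therefore

$$\mathrm{KL}(P\|\gamma)=\mathbb E_P(\ell-1+e^{-\ell})\le CJ\le Cv.$$

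**Covariance.** Let $f(z)=z^\top Az-\operatorname{tr}A$, with $A$ symmetric and $\|A\|_F=1$. Diagonalization gives $\mathbb E_\gamma e^{f/4}\le e^{1/8}$. Hence $\mathbb E_\gamma(f-R)_+^2\le Ce^{-R/4}$, and the entropy inequality gives

$$\mathbb E_P(f-R)_+\le4\,\mathrm{KL}(P\|\gamma)+5e^{-R/4}.$$

For $v>1/600$, take $R=0$. For $v\le1/600$, take $R=4\log(1/v)$ in (7), where $\mathbb E_\gamma[f\ell]=0$ by stationarity. In both cases $\mathbb E_Pf\le C(v+v^2)\Lambda(v)$. Take the supremum over $A$, and use $\|mm^\top\|_F\le Cv^2\Lambda(v)$. □

**The corollary.** Talagrand (1996) gives $W_2^2(P,\gamma)\le2\,\mathrm{KL}(P\|\gamma)$. Every $1$-Lipschitz $\psi$ satisfies $\mathbb E_P|\psi-\mathbb E_P\psi|\le2(1+W_2(P,\gamma))$. For log-concave measures, the Poincaré constant is at most $C$ times the square of the largest such deviation (Milman, 2009, Theorem 1.5). The mean and variance computed in Appendix D.3 show sharpness. □

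## D SHARPNESS AND SEPARATION

Fix a smooth convex $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. For $Z\sim N(0,1)$ put $A_j(R)=\mathbb E\chi^{(j)}(Z-R)$. Integration by parts gives $A_{j+1}=\mathbb E[Z\chi^{(j)}(Z-R)]$. Since $\mathbb E[Z\mid Z>R+1]\le R+2$,

$$RA_0\le A_1,\qquad R\le A_2/A_1\le R+2,\qquad\overline\Phi(R+1)\le A_1\le\overline\Phi(R).\tag{11}$$

Unless stated otherwise, limits are taken as $R\to\infty$.

### D.1 ONE-DIMENSIONAL WALLS

**The constant 2.** Let $U(s)=s/R^2+\chi(-R-s)$. Then $U\to0$ in $L^2(\gamma)$, so $v\to1/2$. Moreover $b=R^{-2}-A_1\sim R^{-2}$, and $bY$ converges in law and in first moment to a standard exponential variable. For a product of $d$ copies, $2v\to d$ and $b^\top Y$ converges to a Gamma variable of shape $d$. Both bounds in (3) become equalities in the limit, with $2v$ in place of $\Delta$. This completes Theorem 3.1.

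**Large reverse KL.** Let $U(s)=\alpha\chi(-R-s)+\alpha'\chi(s-3R)$, where

$$\alpha A_1(R)=\alpha'A_1(3R),\qquad\alpha A_2(R)+\alpha'A_2(3R)=1.$$

These equations say that $\gamma$ is an exact fit. By (11), $\alpha,\alpha'\to\infty$ and $0\le\mathbb E_\gamma U\le R^{-2}$. Hence $\int e^{-U}=4R+O(1)$ and $J=\log R+O(1)$. The variable $Y/R$ converges with its moments to the uniform law on $[-1,3]$, which gives the errors stated in Section 4.

**Small reverse KL.** Let $U(s)=(1-R^{-2})s^2/2+\beta s+\alpha\chi(-R-s)$, with $\alpha=1/(R^2A_2)$ and $\beta=\alpha A_1\sim R^{-3}$. This is again an exact fit. Let $N$ be the Gaussian target obtained by deleting the wall. The wall only removes mass from a set of $N$-probability at most $e^{-cR^2}$, so $|m|\sim R^{-3}$. However, $J\le\mathrm{KL}(\gamma\|N)+\alpha A_0=O(R^{-4})$.

### D.2 SMALL VARIANCE

Fix a nonzero $\zeta\in C_c^\infty(0,1)$ and let

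$$g(s)=\varepsilon R^{-2}\,\frac{\varphi(R)}{\varphi(s)}\,\zeta'''\big(R(s-R)\big).$$

In the variable $u=R(s-R)$, the density quotient is $e^{u+u^2/(2R^2)}$. A fixed small $\varepsilon$ therefore ensures $|g|\le1$ and $|g''|\le1/2$ for all $R\ge1$. Three integrations by parts show that $g$ is orthogonal to $1,s,s^2$, so the fit is exact. Its variance $v\asymp R^{-5}\varphi(R)$ is continuous in $R$ and takes every sufficiently small value.

The function $r_0=e^g-1-g\asymp g^2$ is supported in $[R,R+1/R]$. For large $R$,

$$m=\frac{\mathbb E_\gamma[sr_0]}{1+\mathbb E_\gamma r_0}\asymp Rv,\qquad\mathbb EY^2-1=\frac{\mathbb E_\gamma[(s^2-1)r_0]}{1+\mathbb E_\gamma r_0}\asymp R^2v.$$

Since $|\ell|\le2$, we also have $\mathrm{KL}(P\|\gamma)\ge c\,\mathbb E_\gamma\ell^2\ge cv$. As $R^2\asymp\log(1/v)$, all three lower bounds hold for small $v$. One fixed member of the family covers any bounded range of larger variance budgets.

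### D.3 LARGE VARIANCE

**A planar model.** Set $\sigma=e^{R^2}$ and $L=R\sigma^2$. Define the convex function

$$F(s,y)=\frac{s^2}{2L^2}+\alpha\chi(-R-s)+\beta\chi(s-R\sigma y)-\sigma y.$$

For standard Gaussian $(s,y)$, put $B_j=\mathbb E\chi^{(j)}(s-R\sigma y)$. Choose $\alpha,\beta$ by

$$\alpha A_1=\beta B_1,\qquad\alpha A_2+\beta B_2=1-L^{-2}.$$

Then $\mathbb E\,\partial_sF=0$ and $\mathbb E\,\partial_s^2F=1$. Since $B_1\to1/2$ and $B_2\to0$, (11) gives $\beta\sim2/R$ and $1\le\alpha\le\sigma$ for large $R$. The nonquadratic part of $F$ is thus $C\sigma$-Lipschitz. By the Gaussian Poincaré inequality, $\mathrm{Var}(s^2/2-F)\le C_4\sigma^2$.

Consider the law $\Pi\propto e^{-F(s,y)-y^2/2}$. In the variables $s=Lu$ and $y=\sigma+\xi$, its density is proportional to

$$\exp\Big[-\tfrac12(u^2+\xi^2)-\alpha\chi(-R-Lu)-\beta\chi\big(L(u-1-\xi/\sigma)\big)\Big].$$

By dominated convergence, $u$ converges with its moments to a standard normal conditioned on $[0,1]$. Hence

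$$\mathbb E_\Pi s\asymp L,\qquad\mathrm{Var}_\Pi(s)\asymp L^2.\tag{12}$$

**Lifting to an exact fit.** Fix a large $R$; limits are now in $n$. Take $\psi$ proportional to $\zeta'''/\varphi$, normalized so that $\mathbb E\psi(Z)^2=1$. Then $\mathbb E\psi=\mathbb E\psi'=\mathbb E\psi''=0$. On $\mathbb R^{1+n}$, define

$$y_n(x)=n^{-1/2}\sum_{i=1}^n\psi(x_i),\qquad\tilde g_n(s,x)=s^2/2-F(s,y_n(x)).$$

Let $\pi_n$ be the sum of the degree-one and degree-two components of $\tilde g_n$. We claim that $\pi_n\to0$ in $L^2(\gamma)$.

The central limit theorem gives $\mathbb E\,\partial_s\tilde g_n\to0$ and $\mathbb E\,\partial_s^2\tilde g_n\to0$. The derivatives $F_y,F_{sy},F_{yy}$ are bounded and Lipschitz. Deleting the $i$th summand of $y_n$ changes them by $O(n^{-1/2})$ and makes them independent of the centered variables $\psi'(x_i),\psi''(x_i)$. Consequently

$$\mathbb E\,\partial_i\tilde g_n,\ \ \mathbb E\,\partial_s\partial_i\tilde g_n,\ \ \mathbb E\,\partial_i^2\tilde g_n=O(n^{-1}),\qquad\mathbb E\,\partial_i\partial_j\tilde g_n=O(n^{-3/2})\quad(i\ne j).$$

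The squares of these entries sum to $O(1/n)$, which proves the claim.

Let $P_n$ have log ratio $\tilde g_n-\pi_n$, that is, potential

$$U_n=\|x\|^2/2+F(s,y_n(x))+\pi_n.$$

The function $F-s^2/(2L^2)$ is convex, $F_y$ is bounded, and $\|\nabla^2y_n\|_{\mathrm{op}}=O(n^{-1/2})$. Hence $\nabla^2U_n\succeq(L^{-2}-o(1))I$. For large $n$, this is an admissible target and $\gamma$ is its exact fit. Its variance is at most $\mathrm{Var}(\tilde g_n)\le2C_4\sigma^2$.

Relative to $N(0,L^2)\otimes N(0,I_n)$, the unnormalized density of $P_n$ is at most $e^{\sigma y_n-\pi_n}$. This is bounded in $L^2$ for large $n$, because $y_n$ is uniformly sub-Gaussian and $\pi_n$ is a Gaussian quadratic polynomial tending to zero. The central limit theorem and uniform integrability show that the first two moments of $s$ under $P_n$ converge to those in (12).

Given a large budget $v$, choose $R$ with $2C_4\sigma^2=v$, and then $n$ large. Now $L\asymp v\sqrt{\log v}$, and

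$$\|m\|\ge cL,\qquad\|\mathrm{Cov}(Y)-I\|_{\mathrm{op}}\ge cL^2,\qquad\mathrm{KL}(P_n\|\gamma)\ge\|m\|^2/2\ge cL^2.$$

This completes the proof of Theorem 3.4. □
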